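\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Asymptotically Optimal Congestion\\ for the Symmetric Critical Push-Pull Ring\\ and Generalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a push-pull ring, $M$ servers work without idling, each choosing between generating jobs for one neighbour and serving the jobs generated by the other. Nazarathy, Rojas-Nandayapa and Salisbury showed that the critical ring cannot be stabilized when $M$ is even, and expected that it can be when $M$ is odd. We determine how much congestion full utilization forces in a large ring, for exponential processing times of unit rate and non-anticipating policies. For odd $M$, the smallest stationary mean queue length per stream is $(\kappa+o(1))\log M$, where $\kappa=\Gamma(1/4)^2/(2\sqrt2\,\pi^2)\approx0.471$. For both parities we also find, to leading order as $\min(M,T)\to\infty$, the optimal average queue length over $[0,T]$ from an empty start. Even and odd rings turn out to perform alike until $T$ is of order $M\log^2M$. The method further gives the order $\log M$ for large odd rings with unequal critical rates in a fixed range, and the sharp mean absolute load deviation for two-choice allocation on a cycle.
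\end{abstract}

\section{Introduction}

Most queueing networks pay for a high utilization of their servers with long queues. Networks that generate their own input can behave differently. A server with an unlimited supply of raw material always has something to do, and a good scheduling policy may keep all servers busy while all queues remain stable. The push-pull network of \cite{KW} is the basic example. Much of the work on such networks asks whether full utilization is compatible with stability. Here we ask how long the queues have to be when the network is large.

We study the \emph{push-pull ring}. It has $M$ servers and $M$ queues, indexed modulo $M$. At every moment server $m$ either \emph{pushes}, producing jobs for queue $m$ at rate $\lambda_m$, or \emph{pulls}, removing jobs from queue $m-1$ at rate $\mu_{m-1}$. Pulling requires a non-empty queue, and idling is forbidden. The case $M=2$ is the push-pull network. The ring is \emph{critical} if $\lambda_k=\mu_k$ for all $k$. Until Section~\ref{sec:gen} we consider the \emph{symmetric} critical ring, in which all rates equal $1$.

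Processing times are exponential and preemption is allowed. We may therefore give the servers independent Poisson clocks $N_1,\dots,N_M$ of rate $1$, and let server $m$ complete its current operation whenever $N_m$ jumps. A \emph{policy} is a predictable choice of operations. It may be randomized and may use the past of the whole network, but it does not see the future of the clocks. It is \emph{stationary deterministic} if the operations are a function of the current queue lengths $X_1,\dots,X_M$.

\begin{definition}
The {\bf optimal congestion over $[0,T]$} is
\[
q(M,T)=\inf\frac1{MT}\int_0^T\sum_{k=1}^M\E X_k(t)\,dt,
\]
where the ring starts empty and the infimum is over all policies. The {\bf optimal stationary congestion} $q(M)$ is the infimum of $M^{-1}\sum_k\E X_k$ over all stationary deterministic policies and all their invariant distributions, with $\inf\emptyset=\infty$.
\end{definition}

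For $M=2$, stabilizing policies in the non-critical cases were found in \cite{KNW,NW}. In \cite{GLNWZ} it is shown that giving priority to pulling stabilizes the ring when all $\lambda_k<\mu_k$, and for odd $M$ also in part of the region where all $\lambda_k>\mu_k$. The critical ring was taken up in \cite{NRS}. When $M$ is even, an alternating sum of the queue lengths is a martingale under every policy, and this forces $q(M)=\infty$. When $M$ is odd there is no such linear martingale, and the authors expressed the belief that pull-priority is stable. These results leave open whether large odd rings can be run with short queues, and how the parity of a very large number of servers comes to be felt by an individual queue.

Our main contribution answers both questions for the symmetric ring. We prove that
\begin{equation}\label{eq:kappa}
q(M)=(\kappa+o(1))\log M\quad\text{for odd }M\to\infty,\qquad
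\kappa=\frac{\Gamma(1/4)^2}{2\sqrt2\,\pi^2}.
\end{equation}
So full utilization has a price that is unbounded in the size of the network, even where the obstruction of \cite{NRS} is absent. We obtain \eqref{eq:kappa} along with an asymptotic formula for $q(M,T)$ that holds for both parities and for any relation between $M$ and $T$. By this formula, the martingale of \cite{NRS} has no leading order effect before times of order $M\log^2M$.

The logarithm is related to the one in planar random matching \cite{AKT}, the plane here being space-time. Shor's matching theorem \cite{Shor,Tal} treats a cost that, like ours, is an average in one coordinate and a maximum in the other. Sharp matching constants were obtained in \cite{AST} for the quadratic cost and in \cite{AGGT} for all finite powers. The reduction of such a problem to a martingale indexed by logarithmic scale, governed by a parabolic Monge--Amp\`ere equation, appears in \cite{AGGT}, which is the closest work to ours in method. In these matching problems all the randomness is known in advance. On the online side, Bansal and Feldheim \cite{BF} used flows on a hierarchy of scales to obtain polylogarithmic load gaps in graphical two-choice allocation; see also \cite{Oke}.

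A second contribution is a construction that reaches the sharp constant online and under a hard capacity constraint. It responds to every completion on every length scale, and tunes the response to the current forecast of the queues and of the spare capacity. As a given time approaches, the forecast for that time behaves like a planar diffusion in the logarithm of the time remaining. The resulting control problem can be solved in closed form. The same construction supplies both the policy and a test process for the matching lower bound, which is an instance of convex duality in stochastic control \cite{Bis}.

Section~\ref{sec:main} states the main theorem and derives it from the existence of two random fields. These are built in Section~\ref{sec:fields}. Section~\ref{sec:gen} treats unequal critical rates and two-choice allocation, and Section~\ref{sec:close} contains some final remarks.

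\section{Full Utilization Forces Logarithmic Congestion}\label{sec:main}

Extend $N_m$ and $X_k$ periodically to all integer indices, and put
\[
Y_k(t)=(-1)^kX_k(t),\qquad \xi_m(t)=(-1)^m\big(N_m(t)-t\big).
\]
Call a function on $\Z$ or $\R$ \emph{twisted} if a shift by $M$ multiplies it by $(-1)^M$. Both $Y$ and $\xi$ are twisted. A completion at server $m$ adds $(-1)^m$ to $Y_m$ if the server is pushing, and to $Y_{m-1}$ if it is pulling. Thus a policy cannot affect how much signed mass is created. It only decides on which side of the server the mass is put.

Let $\bar Y=M^{-1}\sum_{k=1}^MY_k$ for even $M$, and $\bar Y=0$ for odd $M$. For even $M$ we have $\bar Y(t)=\bar Y(0)+M^{-1}\sum_{m=1}^M\xi_m(t)$ under every policy. This is the martingale of \cite{NRS}.

\begin{theorem}\label{thm:main}
Consider the symmetric critical ring and let $L=\log\min(M,T)$. As $L\to\infty$, uniformly in $M$ and $T$,
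\[
q(M,T)=(1+o(1))\times
\begin{cases}
\kappa L&\text{if $M$ is odd},\\[4pt]
\displaystyle\frac1T\int_0^T\Big(\kappa^2L^2+\frac{2t}{\pi M}\Big)^{1/2}dt&\text{if $M$ is even}.
\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor:stat}
For the symmetric critical ring, $q(M)=(\kappa+o(1))\log M$ as $M\to\infty$ through odd values.
\end{corollary}

We begin by restating the theorem. Let $G$ be standard normal and define
\[
g_0=\kappa\sqrt{\pi/2}=\frac{\Gamma(1/4)^2}{4\pi^{3/2}},\qquad f(y)=\E|y+g_0G|.
\]
The function $f$ is even, convex and $1$-Lipschitz. Moreover $f\ge f(0)=\kappa$, and $f(y)-|y|$ is positive and tends to $0$ at infinity. Divide $[0,T]$ into $\lfloor Te^{-L}\rfloor$ \emph{blocks} of equal length $T_0\in[e^L,2e^L]$, with left endpoints $t_b$. Let $\bar f$ be the average over the blocks of $\E f(\bar Y(t_b)/L)$. It suffices to prove
\begin{equation}\label{eq:goal}
q(M,T)=(1+o(1))\,L\bar f.
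\end{equation}
For odd $M$ this is clear. For even $M$, $M\bar Y(t)$ is a difference of two independent Poisson variables of mean $Mt/2$. The central limit theorem gives $L\,\E f(\bar Y(t_b)/L)=(1+o(1))(\kappa^2L^2+2t_b/(\pi M))^{1/2}$, and the square root varies by $O(1)$ within a block.

For a random quantity depending on a position $k$ and a time $t$, we write $\langle\cdot\rangle$ for its expectation averaged over $k=1,\dots,M$ and over the time interval under discussion. We put $\Delta\Theta(x,t)=\Theta(x+1,t)-\Theta(x,t)$. The \emph{bracket} of a martingale is its predictable quadratic variation. The letter $C$ denotes constants that do not depend on $M$ or $T$.

\subsection{Packet Fields}

A \emph{scale} is a power of two $\ell\ge1$. A \emph{shape} is a smooth function on $\R\times[0,\infty)$ that vanishes outside $[-2,2]\times[0,2]$. A \emph{packet field} is a process
\begin{equation}\label{eq:field}
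\Theta(x,t)=\sum_\ell\sum_{m\in\Z}\int_0^t\vartheta_{\ell,m,r}\Big(\frac{x-m}\ell,\frac{t-r}{\ell L}\Big)\,d\xi_m(r).
\end{equation}
Here $\ell$ runs over finitely many scales, and the random shapes $\vartheta_{\ell,m,r}$ are predictable in $r$, are $M$-periodic in $m$, and have deterministically bounded derivatives. Such a field is twisted in $x$. The integrals exist path by path, and Fubini's theorem gives
\begin{equation}\label{eq:dTheta}
d\Theta(x,t)=\sum_{\ell,m}\vartheta_{\ell,m,t}\Big(\frac{x-m}\ell,0\Big)\,d\xi_m(t)+\dot\Theta(x,t)\,dt,
\end{equation}
where $\dot\Theta$ is obtained by differentiating the integrand of \eqref{eq:field} in $t$. We use a dot in the same way for the drift of other fields.

Fix a smooth even function $\omega:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Put
\[
F(x)=\tfrac12\sign(x)\,(1-\omega(x)),\qquad\psi(x)=F(x)-F(x/2).
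\]
The following lemma is proved in Section~\ref{sec:fields}.

\begin{lemma}\label{lem:fields}
Fix $y_0\in\R$ and $\varepsilon\in(0,\frac1{20})$, and put $p_0=f'(y_0)$. Let $L$ be sufficiently large, $M\ge e^L$ and $T_0\in[e^L,2e^L]$, and suppose that $y_0=0$ if $M$ is odd. Then there are two packet fields as follows, with averages taken over $[0,T_0]$. Both are functions of the clocks, vanish for $t\ge T_0$, use only scales $\ell\le\Lambda:=e^L/L^2$, and have shapes bounded uniformly in $L$.
\begin{enumerate}
\item[(a)] The first has $\vartheta_{\ell,m,r}(\cdot,0)=a_{\ell,m,r}\psi$ with $0\le a_{\ell,m,r}\le1$, and
\begin{gather*}
|\dot\Theta(k,t)|+|\Delta\dot\Theta(k-1,t)|\le\tfrac12-4\varepsilon,\\
\av{|Ly_0+\Delta\Theta|}\le L\big(f(y_0)+11\varepsilon\big),\qquad
\sum_\ell\langle a_\ell\rangle\ge(1-\varepsilon^4)\frac L{\log2}.
\end{gather*}
\item[(b)] The second has $\vartheta_{\ell,m,r}(x,0)$ equal to a constant $b_{\ell,m,r}$ for $|x|\le\frac12$, and
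\[
|p_0+\dot\Theta|\le1,\qquad
\sum_\ell\langle b_\ell\rangle-\tfrac12\av{|\Delta\Theta(k-\tfrac12,t)|}\ge L\big(f(y_0)-p_0y_0-\varepsilon\big).
\]
\end{enumerate}
\end{lemma}

\subsection{No Policy Does Better}

\begin{proof}[Proof of the lower bound in \eqref{eq:goal}]
Fix a policy and a block. Condition on the history up to the start of the block and call that time $0$, so that the initial state is arbitrary but fixed. Take the field of Lemma~\ref{lem:fields}(b) and put $\theta_k(t)=\Theta(k+\frac12,t)$. The process $\sum_{k=1}^M\theta_kY_k$ vanishes at times $0$ and $T_0$. We apply the product rule to it and take expectations. Everything is integrable, being bounded by a polynomial in the number of completions. There are three terms.

By \eqref{eq:dTheta}, the term $\sum_kY_k(t-)\,d\theta_k$ has drift $\sum_kY_k\dot\theta_k$.

The term $\sum_k\theta_k(t-)\,dY_k$ has drift
\[
\sum_{m=1}^M(-1)^m\Big(\frac{\theta_m+\theta_{m-1}}2\pm\frac{\theta_m-\theta_{m-1}}2\Big),
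\]
where the sign is $+$ if server $m$ pushes and $-$ if it pulls. The first fractions cancel in the sum, because $(-1)^m\theta_m$ is $M$-periodic.

Finally, when $N_m$ jumps, both $\theta_{m-1}$ and $\theta_m$ jump by $(-1)^m\sum_\ell b_{\ell,m,t}$. So the products of jumps have drift $\sum_{m=1}^M\sum_\ell b_{\ell,m,t}$, whatever the policy does.

Adding the three terms gives
\begin{equation}\label{eq:dual}
-\av{Y\dot\theta}\ge\sum_\ell\langle b_\ell\rangle-\tfrac12\av{|\theta_k-\theta_{k-1}|}.
\end{equation}
Let $y=\bar Y(0)/L$. For even $M$ we have $\langle Y\rangle=Ly$, and for odd $M$ we have $p_0=0$. Since $|p_0+\dot\theta|\le1$, in both cases
\begin{equation}\label{eq:tangent}
\langle X\rangle\ge-\av{(p_0+\dot\theta)Y}\ge L\big(f(y_0)+p_0(-y-y_0)-\varepsilon\big).
\end{equation}
For odd $M$ the right side is $L(\kappa-\varepsilon)$. For even $M$ it contains the tangent to $f$ at $y_0$, evaluated at $-y$, and we also know that $\langle X\rangle\ge L|y|$. The maximum of $|\cdot|$ and of finitely many suitable tangents is within $\varepsilon$ of $f$ on all of $\R$. Hence $\langle X\rangle\ge L(f(y)-2\varepsilon)$ for large $L$, uniformly in the initial state and the policy. Now average over the history and over the blocks, and use $\bar f\ge\kappa$.
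\end{proof}

\subsection{A Policy that Attains the Bound}

We first split a unit of signed mass into scales. Let $\ell_*$ be the largest scale not exceeding $e^L/8$. On $[-M/2,M/2]$ define
\[
\psi_\ell(x)=\psi(x/\ell)\quad(\ell<\ell_*),\qquad
\psi_{\ell_*}(x)=F(x/\ell_*)-\mathbf 1_{\{M\text{ even}\}}\,x/M,
\]
and extend these to twisted functions on $\R$. The extensions are smooth. Their sum telescopes, and $F(k)=\frac12\sign(k)$ at integers $k$. Therefore, from an empty start,
\begin{equation}\label{eq:split}
\sum_{\ell\le\ell_*}\sum_{m=1}^M\Delta\psi_\ell(k-m)\,\xi_m(t)=\frac{\xi_k(t)+\xi_{k+1}(t)}2-\bar Y(t).
\end{equation}
Call the scales $\ell<\ell_*$ \emph{active}, and also $\ell_*$ if $T>M$. There are at most $L/\log2$ active scales. For each of them, $\psi_\ell$ is supported within distance $8\ell$ of $M\Z$, and its derivative of order $n\le2$ is bounded by $C\ell^{-n}$.

\begin{proof}[Proof of the upper bound in \eqref{eq:goal}]
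Fix $\varepsilon\in(0,\frac1{20})$. We form the sum $\Theta$ of three fields.

The first is built block by block. Let $y=\bar Y(t_b)/L$. Let $y_0$ be the multiple of $\varepsilon$ nearest to $y$ if $|y|\le1/\varepsilon$, and let $y_0=0$ otherwise. Only finitely many values of $y_0$ occur, and
\[
f(y_0)+|y-y_0|\le(1+\varepsilon)f(y)+\varepsilon.
\]
On the block, use the field of Lemma~\ref{lem:fields}(a), driven by the increments of the clocks after $t_b$. Set $a_{\ell,m,r}=0$ on the scales that it does not use.

The second field is that of Lemma~\ref{lem:reserve} below, with $w=1-a$. Since $\sum_\ell\langle w_\ell^2\rangle\le\varepsilon^4L/\log2$, it adds at most $C\varepsilon L$ to $\langle|\Delta\Theta|\rangle$.

The third field is present only if $T\le M$, and is $\sum_{m=1}^M\psi_{\ell_*}(x-m)\xi_m(t)$. It has no drift, and its difference $\Delta$ has variance at most $CT(\ell_*^{-1}+M^{-1})\le C$.

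Put $j_k=-\dot\Theta(k,\cdot)$ and $\hat Y_k=\bar Y+\Delta\Theta(k,\cdot)$. The martingale part of $\Theta$ is $\sum_{\ell\le\ell_*}\sum_{m=1}^M\psi_\ell(x-m)\xi_m$. So \eqref{eq:split} and the bounds on the drifts give
\begin{equation}\label{eq:flux}
\hat Y_k(t)=\frac{\xi_k(t)+\xi_{k+1}(t)}2+\int_0^t(j_k-j_{k+1})\,dr,\qquad
|j_k|+|j_k-j_{k-1}|\le\tfrac12-\varepsilon.
\end{equation}
Within a block $\E|\bar Y(t)-\bar Y(t_b)|\le(T_0/M)^{1/2}\le\sqrt2$. Collecting the estimates,
\[
\av{|\hat Y|}\le(1+\varepsilon)L\bar f+C\varepsilon L+C,
\]
with $C$ independent of $\varepsilon$. Lemma~\ref{lem:track} below provides a policy with $\langle X\rangle\le\langle|\hat Y|\rangle+C\varepsilon^{-2}$. Let $L\to\infty$ and then $\varepsilon\to0$.
\end{proof}

The next lemma disposes of the mass that the first field declines, using only a small part of the capacity. Here and later we use the \emph{gate} $\gamma(u)=\min\{1,(2-2u)^+\}$, which equals $1$ for $u\le\frac12$ and $0$ for $u\ge1$.

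\begin{lemma}\label{lem:reserve}
Let $0<\varepsilon\le L$. For active $\ell$ let $w_{\ell,m,r}\in[0,1]$ be predictable and $M$-periodic in $m$. There is an adapted twisted field
\[
\Theta(x,t)=\sum_\ell\sum_{m=1}^M\psi_\ell(x-m)\int_0^tw_{\ell,m,r}\,d\xi_m(r)+\int_0^t\dot\Theta(x,r)\,dr
\]
such that $|\dot\Theta|\le\varepsilon$ and, with averages over $[0,T]$ and an absolute constant $C$,
\[
\av{|\Delta\Theta|^2}\le C\varepsilon^{-2}L\sum_\ell\langle w_\ell^2\rangle .
\]
\end{lemma}

\begin{proof}
We use levels $i=1,2,\dots$, each slower than the one before. Level $i$ has capacity $\varepsilon_i=2^{-i}\varepsilon$ and time unit $D_i=C_0L/\varepsilon_i^2$, where $C_0$ is a large absolute constant. It is offered weights $w^{(i)}$, starting with $w^{(1)}=w$. It accepts a fraction $\gamma^{(i)}$ of them and passes on $w^{(i+1)}=(1-\gamma^{(i)})w^{(i)}$. Its field is
\[
\Theta^{(i)}(x,t)=\sum_{\ell}\sum_{m=1}^M\psi_\ell(x-m)\int_0^t\gamma^{(i)}_{\ell,m,v}w^{(i)}_{\ell,m,v}\,\omega\Big(\frac{t-v}{\ell D_i}\Big)d\xi_m(v).
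\]
For $r\le t$ let $J_r(x,t)$ be the part of the integral defining $\dot\Theta^{(i)}(x,t)$ that comes from $v\le r$. We set
\[
\gamma^{(i)}_{\ell,m,r}=\gamma\big(2S_{\ell,m,r}/\varepsilon_i\big),\qquad
S_{\ell,m,r}=\sup\Big\{|J_{r-}(x,t)|:\ |x-m|\le8\ell,\ \tfrac12\le\frac{t-r}{\ell D_i}\le1\Big\}.
\]
Given the clocks, this is an integral equation for $J$ whose coefficients are bounded and Lipschitz in the supremum norm. Picard iteration between successive jumps gives a unique solution, and the solution is adapted.

For fixed $(x,t)$, the path $r\mapsto J_r(x,t)$ can move only while $|J_{r-}(x,t)|<\varepsilon_i/2$. Its jumps are at most $C/D_i\le\varepsilon_i/2$. Hence $|\dot\Theta^{(i)}|\le\varepsilon_i$.

Let $E_i=\sum_\ell\langle(w^{(i)}_\ell)^2\rangle$. By the Sobolev inequality in the plane, $S_{\ell,m,r}^2$ is at most a constant times the sum, over $n_1+n_2\le2$, of the mean square of $(\ell\partial_x)^{n_1}(\ell D_i\partial_t)^{n_2}J_{r-}$ on the box that defines it. Only scales $\ell'\ge\ell$ contribute on that box, and different scales use disjoint ranges of $v$. The It\^o isometry gives
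\[
\E S_{\ell,m,r}^2\le C\sum_{\ell'\ge\ell}\frac1{(\ell'D_i)^2}\sum_{|m'-m|\le16\ell'}\int_{(r-\ell'D_i)^+}^r\E\big(w^{(i)}_{\ell',m',v}\big)^2dv .
\]
Averaging over $m$ and $r$ yields $\langle S_\ell^2\rangle\le CE_i/D_i$. Since $w^{(i+1)}=0$ unless $S>\varepsilon_i/4$, Chebyshev's inequality and a sum over $\ell$ give
\begin{equation}\label{eq:decay}
E_{i+1}\le\frac{CL}{\varepsilon_i^2D_i}\,E_i\le\frac{E_i}{16},
\end{equation}
provided $C_0$ is large enough.

Next apply the isometry to $\Delta\Theta^{(i)}(k,t)$ and expand the square. For scales $\ell\le\ell'$, the product of the two integrands is at most $Cw^{(i)}_\ell w^{(i)}_{\ell'}/(\ell\ell')$. It is supported on $O(\ell)$ values of $m$ and on a time interval of length $\ell D_i$. Therefore
\begin{equation}\label{eq:levelcost}
\av{|\Delta\Theta^{(i)}|^2}\le CD_i\sum_{\ell\le\ell'}\frac\ell{\ell'}\av{w^{(i)}_\ell w^{(i)}_{\ell'}}\le CD_iE_i\le C4^{-i}\varepsilon^{-2}LE_1 .
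\end{equation}
Because $E_i\to0$, the accepted weights add up to $w$ in $L^2$. So $\Theta=\sum_i\Theta^{(i)}$ has the stated form, with $|\dot\Theta|\le\sum_i\varepsilon_i=\varepsilon$. The triangle inequality in $L^2$ finishes the proof.
\end{proof}

It remains to make the servers follow a prescribed flux $j$. The target queue lengths $(-1)^k\hat Y_k$ are often negative. The pushes forced by empty queues correct this at exactly the right cost.

\begin{lemma}\label{lem:track}
Let $j$ be adapted and twisted, and suppose that \eqref{eq:flux} holds. Then there is a policy for which, from an empty start, $\langle X\rangle\le\langle|\hat Y|\rangle+C\varepsilon^{-2}$ on every interval $[0,T]$.
\end{lemma}

\begin{proof}
Let $A_k(t)$ count the pushes completed by server $k$, so that $X_k=A_k+A_{k+1}-N_{k+1}$. Put
\[
x_k=(-1)^k\hat Y_k,\qquad e_k=A_k-\tfrac12N_k-(-1)^k\int_0^tj_k\,dr .
\]
Both are $M$-periodic, and $X_k=x_k+e_k+e_{k+1}$. The policy is that server $k$ pulls if and only if $e_k(t-)>0$ and $X_{k-1}(t-)>0$.

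We use the following fact twice. Suppose that $U$ has finite variation, $U(0)=0$, and $dU\le\nu\,dt+d\mathcal M$, where $\mathcal M$ is a compensated jump martingale with bracket rate at most $C$ and the jumps of $U$ are at most those of $\mathcal M$. The function $(u^+)^2$ is non-decreasing and has a $2$-Lipschitz derivative, so
\begin{equation}\label{eq:lyap}
0\le\E\big(U(T)^+\big)^2\le\E\int_0^T(2U^+\nu+C)\,dt .
\end{equation}

First take $U=-e_k$. When $e_k<0$ the server pushes, and $e_k$ has drift at least $\varepsilon$. Hence $\langle e^-\rangle\le C/\varepsilon$.

Next take $U=U_k=e_k-x_{k-1}^-$. By concavity of $\min(x,0)$,
\[
dU_k\le de_k+\mathbf 1_{\{x_{k-1}(t-)<0\}}\,dx_{k-1}.
\]
By \eqref{eq:flux}, the drift $\nu$ of the right side is at most $-\varepsilon$ when server $k$ pulls, and at most $1-\varepsilon$ when it pushes. If it pushes while $U_k>0$, then $e_k>0$ and so $X_{k-1}=0$. In that case $U_k=-x_{k-1}^+-e_{k-1}\le e_{k-1}^-$. Thus $U_k^+\nu\le-\varepsilon U_k^++e_{k-1}^-$ in all cases, and \eqref{eq:lyap} gives $\langle U^+\rangle\le C\varepsilon^{-2}$. Finally,
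\[
\langle X\rangle=\langle x\rangle+2\langle e\rangle\le\langle x+2x^-\rangle+2\langle U^+\rangle\le\av{|\hat Y|}+C\varepsilon^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
The bound \eqref{eq:tangent} holds from every initial state, hence under every invariant distribution. Taking $T=M$ gives the lower bound.

If $T>M$ is a multiple of $M$, the policy constructed above does not depend on $T$. So a single policy has long-run average congestion at most $c=(\kappa+o(1))\log M$. We now use the standard vanishing discount argument. The state space is countable, the action sets are finite, the rates are bounded and the cost is non-negative. Hence for each discount rate $\alpha>0$ there is an optimal policy that is stationary deterministic \cite{Put}. Let $\mathbf Q_\alpha$ be its generator, and $\pi_\alpha$ its normalized discounted occupation measure from the empty state. Then
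\[
\pi_\alpha\mathbf Q_\alpha=\alpha(\pi_\alpha-\delta_0),
\]
and by the Abelian theorem the mean congestion under $\pi_\alpha$ has upper limit at most $c$ as $\alpha\to0$. Along a subsequence, $\pi_\alpha$ therefore converges to a probability measure $\pi$, and the policies converge pointwise to a policy with generator $\mathbf Q$. Each state has finitely many predecessors, so $\pi\mathbf Q=0$. Thus $\pi$ is invariant, and its mean congestion is at most $c$ by Fatou's lemma.
\end{proof}

\section{Construction of the Two Fields}\label{sec:fields}

We start with some motivation, which is not used in the proofs. Suppose that every unit of signed mass spreads out with a probability density $p$ of velocities. Per unit of logarithmic age, this contributes the covariance $\int p(v)^2(1,v)'(1,v)\,dv$ to the mass and the flux at a given point. By Carlson's inequality the determinant of this matrix is at least $(2\pi)^{-2}$, with equality for Cauchy densities. We should therefore look for a planar martingale whose covariance rate has this determinant, whose second coordinate stays in $(-\frac12,\frac12)$, and whose first coordinate ends up as small as possible.

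\subsection{Two Explicit Diffusions}

A \emph{stopped diffusion} is specified by an open ellipse $O\subset\R^2$ centred at the origin, a point $z_0\in O$, a time $s_1\in(0,1)$, and positive definite matrices $\bS(s,z)$ that are smooth near $[0,s_1]\times\overline O$ and even in $z$. It is the driftless diffusion $W=(W^1,W^2)$ with covariance rate $\bS(s,W_s)$ and $W_0=z_0$. It is run until the time $\rho$, the minimum of $s_1$ and the exit time from $O$.

\begin{lemma}\label{lem:diff}
Let $y_0\in\R$, $p_0=f'(y_0)$ and $\delta>0$.
\begin{enumerate}
\item[(a)] There is a stopped diffusion with $z_0=(y_0,0)$, $\overline O\subset\R\times(-\frac12,\frac12)$ and $\det\bS\equiv(2\pi)^{-2}$, such that $\E|W^1_\rho|\le f(y_0)$ and $\E\rho\ge1-\delta$.
\item[(b)] There is a stopped diffusion with $z_0=(0,p_0)$ and $\overline O\subset\R\times(-1,1)$ such that, with $\beta>0$ defined by $\sqrt{\det\bS}=\pi\beta^2/2$,
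\[
\E\int_0^\rho\beta(s,W_s)\,ds-\tfrac12\E|W^1_\rho|\ge f(y_0)-p_0y_0-\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ solve $g''=4\pi^2g^3$ with $g(0)=g_0$ and $g'(0)=0$. Then $g$ is even and $(g')^2=2\pi^2(g^4-g_0^4)$. It blows up at distance
\[
\frac1{\sqrt2\,\pi g_0}\int_1^\infty\frac{dr}{\sqrt{r^4-1}}=\frac1{\sqrt2\,\pi g_0}\cdot\frac{\Gamma(1/4)^2}{4\sqrt{2\pi}}=\frac12
\]
from the origin. This is what determines $\kappa$. For $|j|<\frac12$ we also have
\begin{equation}\label{eq:g}
\big(\tfrac12-|j|\big)|g'(j)|=\int_{g(j)}^\infty\Big(\frac{g(j)^4-g_0^4}{r^4-g_0^4}\Big)^{1/2}dr\le\int_{g(j)}^\infty\frac{g(j)^2}{r^2}\,dr=g(j).
\end{equation}

For $s<1$, $y\in\R$ and $|j|<\frac12$ put $\sigma=(1-s)g(j)$ and $u=y/\sigma$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, define
\[
V(s,y,j)=\E|y+\sigma G|=y\big(2\Phi(u)-1\big)+2\sigma\varphi(u).
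\]
Then $V(0,y,0)=f(y)$, and
\[
V_y=2\Phi(u)-1,\qquad V_j=2\varphi(u)\sigma_j,\qquad V_s=-2\varphi(u)g .
\]
The Hessian of $V$ in $(y,j)$ is
\[
\bH=\frac{2\varphi(u)}\sigma\begin{pmatrix}1&-u\sigma_j\\-u\sigma_j&u^2\sigma_j^2+\sigma\sigma_{jj}\end{pmatrix}.
\]
It is positive definite, with determinant $4\varphi(u)^2g''/g=(2\pi V_s)^2$. Thus
\begin{equation}\label{eq:MA}
V_s+\frac1{2\pi}\sqrt{\det\bH}=0 .
\end{equation}
Let $\bS=|V_s|\bH^{-1}$. It is even in $(y,j)$ and has determinant $(2\pi)^{-2}$. Let $W$ be the corresponding diffusion started at $(y_0,0)$, with space-time generator $\mathcal L=\partial_s+\frac12\tr(\bS\nabla^2)$. Then $\mathcal LV=0$, and differentiating \eqref{eq:MA} gives $\mathcal LV_y=\mathcal LV_j=0$.

The diagonal entries of $\bS$ are
\[
\Sigma_{11}=\frac{y^2(g')^2}{4\pi^2(1-s)g^4}+(1-s)g^2,\qquad\Sigma_{22}=\frac1{4\pi^2(1-s)g^2}.
\]
Using $(g')^2\le2\pi^2g^4$, we find for $0\le s<1$ that
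\[
\mathcal L\big(\sqrt{1-s}\,g\big)=0,\qquad\mathcal L(y^2+g^2)\le\frac{3(y^2+g^2)}{1-s}.
\]
Fix $s_1<1$. By the second relation, $W$ neither explodes nor leaves the open strip by time $s_1$. Consider stopping times $\rho\le s_1$, each of which keeps $W$ in a compact subset of the strip, with $\mathbb P(\rho<s_1)\to0$. Write $\sigma_\rho=(1-\rho)g(W^2_\rho)$. The second relation bounds $\E\sigma_\rho^2$ uniformly, so the event $\{\rho<s_1\}$ contributes $o(1)$ to $\E\sigma_\rho$. The first relation then gives
\begin{equation}\label{eq:sigma}
\limsup\E\sigma_\rho\le g_0\sqrt{1-s_1}.
\end{equation}

For (a), take $s_1$ close to $1$ and let $O$ increase to the strip. Then $\E\rho\to s_1$, while $\E|W^1_\rho|\le\E V(\rho,W_\rho)=f(y_0)$.

For (b), we use the local martingale $(Q_s,P_s)=(V_j,V_y)(s,W_s)$, which starts at $(0,p_0)$. Since $g'$ is an increasing bijection onto $\R$, the map $(y,j)\mapsto(V_j,V_y)$ is an odd diffeomorphism of the strip onto $\R\times(-1,1)$, and it depends smoothly on $s$. So $(Q,P)$ is itself a diffusion with a smooth even covariance rate. Up to the order of the coordinates this rate is $\bH\bS\bH=|V_s|\bH$, which gives
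\[
\beta=2|V_s|=\tr(\bH\bS).
\]
The last expression is the drift of $PW^1+QW^2$. Stop $(Q,P)$ at the minimum $\rho$ of $s_1$ and its exit time from an ellipse, and let the ellipse increase to $\R\times(-1,1)$. Since $yV_y=V-2\sigma\varphi(u)$ and $jV_j\ge0$,
\begin{align*}
\E\int_0^\rho\beta\,ds-\tfrac12\E|Q_\rho|
&=\E\big[P_\rho W^1_\rho+Q_\rho W^2_\rho-\tfrac12|Q_\rho|\big]-p_0y_0\\
&=f(y_0)-p_0y_0-\E\big[2\sigma_\rho\varphi(u_\rho)+\big(\tfrac12-|W^2_\rho|\big)|Q_\rho|\big].
\end{align*}
By \eqref{eq:g} the last integrand is at most $4\sigma_\rho\varphi(u_\rho)\le2\sigma_\rho$. By \eqref{eq:sigma}, its expectation is less than $\delta$ if $s_1$ is close to $1$ and the ellipse is large.
\end{proof}

\subsection{Kernels and Shapes}

For a function $K(x,t)$ on the half-plane $t\ge0$ with the origin removed, put
\[
\bS[K]=\int_\R\nabla K(x,1)\,\nabla K(x,1)'\,dx .
\]
For $\zeta=\zeta_1+i\zeta_2$ with $\zeta_2>0$, and for $\beta>0$, define the \emph{angular} and \emph{logarithmic} kernels
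\[
K^{\rm ang}(x,t)=\frac1\pi\arctan\frac{x-\zeta_1t}{\zeta_2t},\qquad K^{\log}(x,t)=-\beta\log|x-\zeta t|,
\]
where $K^{\rm ang}(x,0)=\frac12\sign(x)$. Direct integration gives
\[
\bS[K^{\rm ang}]=\frac1{2\pi}\mathbf S,\qquad\bS[K^{\log}]=\frac{\pi\beta^2}2\mathbf S,\qquad
\mathbf S=\frac1{\zeta_2}\begin{pmatrix}1&-\zeta_1\\-\zeta_1&|\zeta|^2\end{pmatrix}.
\]
The map $\zeta\mapsto\mathbf S$ is a diffeomorphism onto the positive definite matrices of determinant $1$. Hence every positive definite matrix is $\bS[K]$ for a unique logarithmic kernel. If its determinant is $(2\pi)^{-2}$, it is also $\bS[K]$ for a unique angular kernel. In both cases the parameters depend smoothly on the matrix.

To enforce a hard constraint we need packets that wait before they move. For either kind of kernel and $R\ge1$, let
\[
K^R(x,t)=\omega\Big(\frac x{Rt}\Big)K(x,t)+\Big(1-\omega\Big(\frac x{Rt}\Big)\Big)K(x,0).
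\]
This function is smooth away from the origin and does not depend on $t$ where $|x|\ge Rt$. Its gradient is homogeneous of degree $-1$. On the line $t=1$, the gradient of $K^R-K$ vanishes for $|x|\le R/2$ and is $O(1/|x|)$ elsewhere. So $\bS[K^R]\to\bS[K]$ as $R\to\infty$, uniformly on compact sets of parameters.

With $\Omega(x,t)=\omega(x)\omega(t)$, define
\[
\vartheta^R(x,t)=(\Omega K^R)(x/2,t/2)-(\Omega K^R)(x,t).
\]
The following properties are read off from the definitions.
\begin{enumerate}
\item[(K1)] On $[-\frac12,\frac12]\times[0,\frac12]$, $\vartheta^R$ equals $0$ in the angular case and $\beta\log2$ in the logarithmic case. In particular it is a shape. It is bounded uniformly in $R$, and in the angular case $\vartheta^R(\cdot,0)=\psi$.
\item[(K2)] $\partial_t\vartheta^R(x,t)=0$ for $t\le1/(2R)$.
\item[(K3)] $\sum_{n\in\Z}2^{-n}(\nabla\vartheta^R)(2^{-n}x,2^{-n}t)=\nabla K^R(x,t)$, since the sum telescopes.
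\end{enumerate}

\subsection{From Diffusions to Fields}

Given a stopped diffusion, choose kernels $K_{s,z}$ with $\bS[K_{s,z}]=\bS(s,z)$. We take them all logarithmic or, if $\det\bS\equiv(2\pi)^{-2}$, possibly all angular. Let $\vartheta^R_{s,z}$ be their shapes. In the logarithmic case $\beta(s,z)$ is the coefficient of the kernel, and in the angular case we put $\beta\equiv1$.

\begin{lemma}\label{lem:real}
Fix a stopped diffusion, such kernels, and $\delta>0$. Let $L$ be sufficiently large, $M\ge e^L$ and $T_0\in[e^L,2e^L]$, and suppose that $z_0=0$ if $M$ is odd. Then there is a packet field, determined by the clocks, that uses only scales $\ell\le\Lambda$ and vanishes for $t\ge T_0$. Its shapes have the form $a_{\ell,m,r}\vartheta^R_{s_\ell,z_{\ell,m,r}}$, with $0\le a_{\ell,m,r}\le1$ and with parameters in a fixed compact set whenever $a_{\ell,m,r}>0$. For all $x$ it satisfies
\begin{enumerate}
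\item[(i)] $|z_0^2+\dot\Theta(x,t)|\le\sup_{z\in O}|z^2|+\delta$ and $|\Delta\dot\Theta(x,t)|\le\delta$ for all $t$;
\item[(ii)] $\displaystyle\frac1{T_0}\int_0^{T_0}\E\big|z_0^1+L^{-1}\partial_x\Theta(x,t)\big|\,dt\le\E|W^1_\rho|+\delta$;
\item[(iii)] $\displaystyle\frac{\log2}L\sum_\ell\av{a_\ell\,\beta(s_\ell,z_\ell)}\ge\E\int_0^\rho\beta(s,W_s)\,ds-\delta$.
\end{enumerate}
Here the superscripts $1$ and $2$ denote coordinates.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$ and a smooth even function $\chi:\R^2\to[0,1]$ that equals $1$ on $\overline O$ and is supported in $(1+\eta)O$. For now $R$ is fixed, and constants may depend on it.

\medskip\noindent\emph{The construction.}
Put $s_\ell=L^{-1}\log(\Lambda/\ell)$, and use the scales with $0\le s_\ell\le s_1$. For $r\le t$ define the \emph{forecast}
\[
Z_r(x,t)=\sum_{\ell,m}\frac1{\ell L}\int_0^r(\nabla\vartheta_{\ell,m,v})\Big(\frac{x-m}\ell,\frac{t-v}{\ell L}\Big)d\xi_m(v).
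\]
It is a martingale in $r$, with jumps at most $C/L$ and final value
\[
Z_t(x,t)=\big(L^{-1}\partial_x\Theta(x,t),\,\dot\Theta(x,t)\big).
\]
Let $z_{\ell,m,r}=z_0+Z_{r-}(m,r+\ell L)$. Let $o_{\ell,m,r}$ be the oscillation of $Z_{r-}$, meaning the diameter of its set of values, on the box
\[
\mathcal B_{\ell,m,r}=\Big\{(x,t):\ |x-m|\le3\ell,\ \frac1{2R}\le\frac{t-r}{\ell L}\le2\Big\}.
\]
We choose the shapes as in the statement, with
\[
a_{\ell,m,r}=\chi(z_{\ell,m,r})\,\gamma(o_{\ell,m,r}/\eta)\,\mathbf 1_{\{r\le T_0-2\Lambda L\}} .
\]
The shapes and their derivatives are bounded Lipschitz functions of the forecast in the supremum norm. As in Lemma~\ref{lem:reserve}, the equations therefore have a unique adapted solution. The shapes are $M$-periodic in $m$. For odd $M$ this holds because $z_{\ell,m+M,r}=-z_{\ell,m,r}$ and both $\chi$ and $\bS$ are even. A packet lives for at most $2\Lambda L$ units of time, so the field vanishes from $T_0$ on.

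\medskip\noindent\emph{The hard constraints.}
Fix $(x,t)$. By (K2), the second coordinate $Z^2_r(x,t)$ can move at time $r$ only if, for some $(\ell,m)$, we have $a_{\ell,m,r}>0$, $|x-m|\le2\ell$ and $(x,t)\in\mathcal B_{\ell,m,r}$. At such a time
\[
|z_0^2+Z^2_{r-}(x,t)|\le(1+\eta)\sup_O|z^2|+\eta,\qquad|Z^2_{r-}(x\pm1,t)-Z^2_{r-}(x,t)|\le\eta .
\]
Hence neither bound is ever exceeded by more than one jump, which is $O(1/L)$. This proves (i) for small $\eta$.

\medskip\noindent\emph{The forecast is locally almost constant.}
At a given point, scale $\ell$ involves $O(\ell)$ indices $m$ and a time interval of length $2\ell L$. These indices are distinct modulo $M$ because $\Lambda=o(M)$. By the It\^o isometry, the scale $\ell$ part of $\partial_x^{n_1}(L\partial_t)^{n_2}Z_r(x,t)$ has $L^2$ norm at most $C\ell^{-n_1-n_2}L^{-1/2}$. It vanishes if $t-r>2\ell L$.

Fix $B\ge1$, and for $h>0$ consider the box
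\[
\{(x',t'):\ |x'-x|\le Bh,\ h/B\le(t'-r)/L\le Bh\}.
\]
Only scales $\ell\ge h/(2B)$ contribute there. For $1\le n_1+n_2\le2$ the bounds above form a geometric series, so $(h\partial_x)^{n_1}(hL\partial_t)^{n_2}Z_r$ has $L^2$ norm at most $C_BL^{-1/2}$ at each point of the box. The Sobolev and Poincar\'e inequalities give
\begin{equation}\label{eq:osc}
\E\big(\text{oscillation of $Z_r$ on the box}\big)^2\le C_B/L .
\end{equation}
In particular, each gate $\gamma(o_{\ell,m,r}/\eta)$ equals $1$ with probability $1-O(1/L)$.

\medskip\noindent\emph{The bracket of the forecast.}
Fix $(x,t)$ and write $h=(t-r)/L$. The bracket of $r\mapsto Z_r(x,t)$ has rate $L^{-2}\sum_m\mathbf v_m\mathbf v_m'$, where
\[
\mathbf v_m=\sum_\ell\frac1\ell(\nabla\vartheta_{\ell,m,r})\Big(\frac{x-m}\ell,\frac h\ell\Big).
\]
As a sequence in $m$, the term of scale $\ell$ has Euclidean norm at most $C\ell^{-1/2}$, and it vanishes if $\ell<h/2$. Hence
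\begin{equation}\label{eq:v}
\sum_m|\mathbf v_m|^2\le\frac C{\max(h,\Lambda e^{-s_1L})}\,\mathbf 1_{\{h\le2\Lambda\}} .
\end{equation}
It follows that $\E|Z_t(x,t)|^2\le C$. It also follows that the ranges $h>\Lambda$ and $h<\Lambda e^{-s_1L}$ contribute only $O(1/L)$ to the bracket.

Suppose that $2\Lambda L\le t\le T_0-2\Lambda L$. This excludes a fraction $O(1/L)$ of the block, which is negligible in (ii) and (iii). Change the time variable by $h=\Lambda e^{-sL}$, and put
\[
W^L_s=z_0+Z_{t-hL}(x,t),\qquad0\le s\le s_1 .
\]
This martingale has bracket rate $h\sum_m\mathbf v_m\mathbf v_m'$, which is bounded by \eqref{eq:v}. In $L^2$, its initial value is within $O(L^{-1/2})$ of $z_0$, and its final value is within $O(L^{-1/2})$ of $z_0+Z_t(x,t)$.

We claim that for each $s\in(0,s_1)$, uniformly in $x,t,M,T_0$,
\begin{equation}\label{eq:rate}
\E\Big|h\sum_m\mathbf v_m\mathbf v_m'-\chi(W^L_s)^2\,\bS\big[K^R_{s,W^L_s}\big]\Big|\longrightarrow0 .
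\end{equation}
The scales $\ell>Bh$ contribute $O(B^{-1/2})$ to the norm of $(\sqrt h\,\mathbf v_m)_m$. For fixed $B$ and large $L$, all the scales between $h/2$ and $Bh$ are in use. For these scales and $|m-x|\le2\ell$, the boxes $\mathcal B_{\ell,m,r}$ and the point $(x,t)$ lie in a single box to which \eqref{eq:osc} applies. So, with probability tending to $1$, all their gates equal $1$ and all their parameters $(s_\ell,z_{\ell,m,r})$ are within $o(1)$ of $(s,W^L_s)$. Let $L\to\infty$ and then $B\to\infty$. By (K3), the Euclidean distance between the sequences
\[
\big(\sqrt h\,\mathbf v_m\big)_m\qquad\text{and}\qquad\big(\sqrt h\,\chi(W^L_s)\nabla K^R_{s,W^L_s}(x-m,h)\big)_m
\]
tends to $0$ in probability. By homogeneity, $h\sum_m(\nabla K^R)(\nabla K^R)'(x-m,h)$ is a Riemann sum for $\bS[K^R]$ with mesh $1/h\to0$. The integrand has uniformly bounded variation, so these sums converge uniformly. All the quantities are bounded, and \eqref{eq:rate} follows. By dominated convergence it also holds after integration over $s$.

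\medskip\noindent\emph{The diffusion limit.}
Now let $R$ tend to infinity with $L$, so slowly that the jump bound, the gate probabilities, the $O(1/L)$ and $O(L^{-1/2})$ errors and the integral of \eqref{eq:rate} all still tend to $0$. Then $W^L_0\to z_0$, the jumps of $W^L$ tend to $0$ uniformly, and the bracket of $W^L$ differs from $\int_0^s(\chi^2\bS)(s',W^L_{s'})\,ds'$ by a process whose supremum tends to $0$ in mean. The matrix $\chi^2\bS$ has a bounded Lipschitz square root, so its martingale problem is well posed.

Under these conditions $W^L$ converges in law to the driftless diffusion $\widetilde W$ with covariance rate $\chi^2\bS$ started at $z_0$; this is \cite[Theorem~7.4.1]{EK}, with time adjoined as a coordinate. The convergence holds along every sequence of admissible $x,t,M,T_0$, and is therefore uniform in them. Second moments stay bounded, so first moments converge as well.

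The process $\widetilde W$ agrees with $W$ up to time $\rho$, and it never leaves $(1+\eta)\overline O$. Let $\|\cdot\|$ be the Euclidean norm whose unit ball is $O$. If $\rho<s_1$ then $\|W_\rho\|=1$, so the martingale property gives
\[
\E\|\widetilde W_{s_1}-W_\rho\|^2=\E\big[\|\widetilde W_{s_1}\|^2-\|W_\rho\|^2\big]\le(1+\eta)^2-1 .
\]
This proves (ii) for small $\eta$.

Finally, $z_{\ell,m,r}$ is almost surely the value $W^L_{s_\ell}$ for the point $(x,t)=(m,r+\ell L)$. The times $s_\ell$ have spacing $L^{-1}\log2$ in $[0,s_1]$. Hence the left side of (iii) converges to $\E\int_0^{s_1}\chi(\widetilde W_s)\beta(s,\widetilde W_s)\,ds$, which is at least $\E\int_0^\rho\beta(s,W_s)\,ds$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fields}]
For (a), let $c=1-10\varepsilon$. Take the diffusion of Lemma~\ref{lem:diff}(a) for the starting value $cy_0$, and apply the map $(z^1,z^2)\mapsto(z^1/c,cz^2)$. This preserves $\det\bS$ and moves the starting point to $(y_0,0)$. The new ellipse lies in $\{|z^2|<\frac12-5\varepsilon\}$, and
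\[
\E|W^1_\rho|\le f(cy_0)/c=\E|y_0+g_0G/c|\le f(y_0)+10\varepsilon .
\]
Apply Lemma~\ref{lem:real} with angular kernels, taking $\delta=\varepsilon^4/2$ in both lemmas. The assertions follow from (K1) and (i)--(iii), because $\Delta\Theta(k,t)=\int_k^{k+1}\partial_x\Theta\,dx$.

For (b), take the diffusion of Lemma~\ref{lem:diff}(b) with $\delta=\varepsilon/2$. Apply Lemma~\ref{lem:real} with logarithmic kernels and with $\delta<\min(\varepsilon/3,\,1-\sup_O|z^2|)$. By (K1), $b_{\ell,m,r}=a_{\ell,m,r}\,\beta(s_\ell,z_{\ell,m,r})\log2$, and the assertions again follow from (i)--(iii).
\end{proof}

\section{Generalizations}\label{sec:gen}

We give two further applications. The first shows that the logarithmic order does not depend on the rates being equal. The second shows that the constant $\kappa$ also governs a standard load balancing model.

\subsection{Critical Rings with Unequal Rates}

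\begin{theorem}
For every $\lambda_*\ge1$ there are positive constants $c_1,c_2,M_0$ with the following property. If $M\ge M_0$ is odd, processing times are exponential and $\lambda_k=\mu_k\in[1/\lambda_*,\lambda_*]$ for all $k$, then
\[
c_1\log M\le q(M)\le c_2\log M .
\]
\end{theorem}

\begin{proof}
Give each job of queue $k$ the weight $1/\lambda_k$. Let $X_k$, $A_m$ and $N_m$ now denote the total weight in queue $k$, the weight pushed by server $m$, and the weight completed by server $m$. This changes the congestion by a factor of at most $\lambda_*$. Every operation completes weight at mean rate $1$. So, under any policy, the processes $\xi_m=(-1)^m(N_m(t)-t)$, $1\le m\le M$, are orthogonal martingales with jumps at most $\lambda_*$ and bracket rates in $[1/\lambda_*,\lambda_*]$. The proofs of Lemmas~\ref{lem:reserve} and~\ref{lem:track} use nothing more, and their constants now depend on $\lambda_*$. Take $T>M$, so that $L=\log M$.

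For the upper bound, apply Lemma~\ref{lem:reserve} with $w\equiv1$ and $\varepsilon=\frac18$. By \eqref{eq:split}, the processes $j=-\dot\Theta$ and $\hat Y=\Delta\Theta$ satisfy \eqref{eq:flux}, and $\langle|\hat Y|\rangle\le CL$. The flux at time $t$ depends on $\xi$ only up to time $t-D_1/2$. Hence the policy of Lemma~\ref{lem:track} and the noise that it generates can be constructed together. This policy has $\langle X\rangle\le CL$ for all $T>M$. The proof of Corollary~\ref{cor:stat} then bounds $q(M)$.

For the lower bound, consider any policy started in an invariant distribution with finite mean. Use only the first level in the proof of Lemma~\ref{lem:reserve}, with the following choices. There are $n\ge L$ scales $\ell<\ell_*$, and on each we replace $\psi_\ell$ by the twisted extension of $\omega(x/\ell)$. We take $w=\mathbf 1_{\{r\le T-MD_1\}}$ and let $\varepsilon$ be a large constant. The resulting field vanishes at times $0$ and $T$. It has $|\dot\Theta|\le\varepsilon$, and $\langle|\Delta\Theta|\rangle\le CL/\varepsilon$ by \eqref{eq:levelcost}, also at half-integer positions. By \eqref{eq:decay} and the Cauchy--Schwarz inequality, $\sum_\ell\langle w_\ell^{(2)}\rangle\le n/4$. So the accepted weights $b=w-w^{(2)}$ satisfy $\sum_\ell\langle b_\ell\rangle\ge n/2$ for large $T$.

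The derivation of \eqref{eq:dual} applies, except that the products of jumps are multiplied by the bracket rates. It gives
\[
\varepsilon\langle X\rangle\ge\frac L{2\lambda_*}-\frac{CL}\varepsilon .
\]
Choose $\varepsilon=4C\lambda_*$.
\end{proof}

\subsection{Two-Choice Allocation on a Cycle}

Place $M$ initially empty bins on a cycle. Balls arrive at each edge $\{m-1,m\}$ according to an independent Poisson process $N_m$ of rate $1$. Each ball must be put at once, and permanently, into one of the two bins of its edge. Let $Y_k(t)$ be the load of bin $k$ minus the average load. The papers \cite{BF,Oke} study the gap between the fullest and the emptiest bin. For the mean absolute deviation we obtain the sharp constant.

\begin{theorem}
As $\min(M,T)\to\infty$, the infimum over non-anticipating allocation rules of $(MT)^{-1}\int_0^T\sum_k\E|Y_k(t)|\,dt$ is $(\kappa+o(1))\log\min(M,T)$.
\end{theorem}

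\begin{proof}
Put $\xi_m=N_m(t)-t$, and read ``$M$-periodic'' for ``twisted''. Define $\psi_{\ell_*}$ as for even $M$, and take $y_0=0$ on every block. Lemmas~\ref{lem:fields} and~\ref{lem:reserve} hold with the same proofs, and \eqref{eq:split} holds with $M^{-1}\sum_m\xi_m$ in place of $\bar Y$.

For the upper bound, form the sum $\Theta$ of the three fields as before. Then $\langle|\Delta\Theta|\rangle\le(\kappa+C\varepsilon)L+C$, and $j=-\dot\Theta$ satisfies $|j|\le\frac12-\varepsilon$. Let $A_m$ count the balls of edge $\{m-1,m\}$ that are put in bin $m$, and let $e_m=A_m-\frac12N_m-\int_0^tj_m\,dr$. Then $Y_k=\Delta\Theta(k,\cdot)+e_k-e_{k+1}$. Choose bin $m$ exactly when $e_m(t-)\le0$. Applying \eqref{eq:lyap} to $\pm e_m$ gives $\langle|e|\rangle\le C/\varepsilon$.

For the lower bound, repeat the derivation of \eqref{eq:dual}. A ball adds $1$ to the chosen $Y_k$ and subtracts $1/M$ from all of them. The drift of $\sum_k\theta_k(t-)\,dY_k$ is again $\sum_m\pm\frac12(\theta_m-\theta_{m-1})$. Since the shapes are bounded, the subtraction changes each sum of products of jumps by $O(\Lambda/M)=o(1)$. Hence $\langle|Y|\rangle\ge(\kappa-\varepsilon)L-o(1)$ on every block.
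\end{proof}

\section{Closing Comments}\label{sec:close}

Theorem~\ref{thm:main} separates two sources of congestion. One is the martingale of \cite{NRS}, which exists only in even rings and contributes an amount of order $\sqrt{t/M}$ per queue. The other is present for either parity. On every long arc the alternating sum of the queue lengths is a martingale up to the control exercised at the two ends, and arcs of all lengths compete for the same servers. The two contributions add in squares, and the second dominates until times of order $M\log^2M$.

Our policy is centralized and uses the history of the network. The stationary deterministic policy of Corollary~\ref{cor:stat} comes from a compactness argument. We have not determined the congestion under pull-priority or under other local rules, and we have no rate for the $o(1)$ terms. For unequal rates we have found only the order of growth.

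It would also be of interest to know the value of advance information. The restriction to non-anticipating policies enters through the kernels, which live on a half-plane. A formal computation with kernels on the whole plane replaces the coefficient $1/(2\pi)$ in \eqref{eq:MA} by $1/(4\pi)$. We therefore conjecture that a scheduler who knows all the clocks in advance can asymptotically halve the congestion of a large odd ring, and can do no better.

\end{document}
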